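# Multistage Optimization with Gaussian Mixtures: Logarithmic Effective Horizons, Polynomial-Time Policies, and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario trees for multistage stochastic programs grow exponentially with the horizon $T$, and reweighted meshes grow exponentially with the dimension $d$ of the uncertainty. Gaussian mixture transition models were recently proposed as a remedy for both problems, but the constant in the available guarantee is itself exponential in $d$. We determine how many scenarios such models require. For $m$ decision variables and $K$ components with condition number $\kappa$, a near-optimal policy can be obtained from $(2m)^{O(\min\{T,\,\kappa\log(\kappa d)\})}$ scenarios, times a factor that is polynomial in $K$, $T$ and the inverse accuracy for fixed $\kappa$. For fixed $m$ and $\kappa$, this gives an algorithm for convex and for discrete problems whose running time is polynomial in the horizon, the dimension, the number of components and the inverse accuracy simultaneously. The process need not mix, the components need not be separated, and the losses may be discontinuous in the uncertainty. We also prove a matching lower bound. With $m$ binary decisions and $d\le m\le \mathrm{poly}(d)$, every algorithm needs $m^{\Omega(\min\{T,\,\kappa\log d\})}$ scenarios, even for a known Gaussian autoregression and constant accuracy. Gaussian mixture structure therefore shortens the effective horizon to order $\kappa\log d$, and in general no further.

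## 1. Introduction

Operators of storage assets, inventories and portfolios revise their decisions in every period in response to many correlated signals, such as prices, weather and demand. A standard model for this task is the multistage stochastic program

$$
\min\ \mathbb E\Big[\sum_{t=1}^T \ell_t(x_{t-1},x_t,\xi_t)\Big]. \tag{1}
$$

Here $(\xi_t)$ is a Markov process in $\mathbb R^d$, the state $x_0$ is given, and $x_t\in\mathcal X$ is chosen after observing $\xi_1,\dots,\xi_t$. A numerical method can examine the losses only in finitely many scenarios. Scenario trees need exponentially many in $T$, while grids and kernel weights need exponentially many in $d$.

Yoon, Dai, Hanasusanto, Ho and Wang (2025) propose to avoid both difficulties by modeling each pair $(\xi_t,\xi_{t+1})$ as a Gaussian mixture (GM). The transition likelihood ratios are then explicit and can be used to reweight $N$ fixed trajectories. Their Theorem 5 gives the suboptimality rate $\tilde O(T^{3/2}N^{-1/2})$, whose exponents do not involve $d$. The bound, however, carries the factor $(\overline f/\underline f)^2$, where $\overline f$ bounds a conditional density from above and $\underline f$ bounds a marginal density from below. Consider the simplest instance,

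$$
\xi_{t+1}=\varrho\,\xi_t+\sqrt{1-\varrho^2}\,w_{t+1},\qquad \xi_1,w_2,w_3,\dots\ \text{i.i.d. }\mathbb N(0,I_d),\quad 0<\varrho<1. \tag{2}
$$

Here $\overline f\ge(2\pi(1-\varrho^2))^{-d/2}$ and $\underline f\le(2\pi)^{-d/2}$, so the factor is at least $(1-\varrho^2)^{-d}$. Whether GM structure removes both exponential dependences has thus remained open.

This paper answers the question. The likelihood ratio of one transition is exponentially large because it must account for all $d$ coordinates at once. We spread the change of measure over a block of about $\kappa\log d$ stages. One scenario tree is stored for each block. When a state is observed, the nodes of the tree are translated toward it, by amounts that shrink along the tree and vanish at the leaves. The values at the leaves can then be computed once and reused for every state. The weights that correct for the translation turn out to be polynomially bounded, with a bound that does not depend on $d$.

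Our contributions are the following.

1. **Polynomial likelihood ratios for Gaussian mixtures.** A GM process switches regimes with state-dependent probabilities. Its regression matrices may expand distances, and its regimes may persist indefinitely. We nevertheless construct an exact change of measure whose weights are polynomial in $K$ with high probability, although a block of length $n$ has $K^n$ regime paths (Proposition 1).

2. **A polynomial-time solution scheme.** We give a nested estimator for nonsmooth convex problems that loses only a factor $\mathrm{poly}(m)$ per stage, whatever the accuracy (Proposition 2). Together with the first result, it solves (1) in time polynomial in $T$, $d$, $K$ and $1/\varepsilon$ for fixed $m$ and $\kappa$ (Theorem 1). The guarantee extends to fitted and misspecified models (Corollary 1).

3. **A matching lower bound.** With many binary decisions, no algorithm improves on the order of the exponent $\min\{T,\kappa\log d\}$, even for the process (2) (Theorem 2 and Corollary 2). In particular, no choice of mesh weights yields a general guarantee that is polynomial in $T$, $d$ and $m$.

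### 1.1. Literature Review

**Multistage optimization with Markovian uncertainty.** Shapiro and Nemirovski (2005) discuss the exponential growth of sampled scenario trees. For stagewise independent noise and fixed state dimension, dual dynamic programming has complexity polynomial in the horizon (Lan 2022, Leclère 2026). For Markovian noise, kernel weights give polynomial dependence on $T$, at a rate that deteriorates with $d$ (Park and Hanasusanto 2024). The weights of Yoon et al. (2025) belong to the family of random grid and stochastic mesh methods (Rust 1997, Broadie and Glasserman 2004, Belomestny and Schoenmakers 2024). Bray (2022) shows that the density bound under which Rust's method is polynomial leaves only a vanishing fraction of the state variables dependent on history. In our setting, all $d$ coordinates may be persistent.

**Nested simulation.** Our estimator uses the multilevel principle (Giles 2008) recursively, as do Beck et al. (2023) for discounted problems with finitely many actions, and Syed and Wang (2023) and Şen et al. (2026) for nested expectations. Without discounting, these bounds are exponential in the nesting depth. Belomestny (2026a,b) alternates multilevel look-ahead with stored value tables, and our algorithm has the same overall organization. His tables are grids of size exponential in $d$, whereas ours are the leaves of a tree. Our treatment of continuous decisions builds on the fact that a Gibbs distribution of a convex function concentrates near its minimum (Kalai and Vempala 2006).

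**Changes of measure.** Removing a displacement gradually and paying for it with a likelihood ratio is the coupling method of Arnaudon et al. (2006), developed in discrete time by Altschuler and Chewi (2023). For a single Gaussian, our translation is an instance of that method. The new difficulty is the dependence of the regime on the state. The lower bound uses three familiar devices: random hitting sets (Haussler and Welzl 1987), geometric noise that hides a count (Ghosh et al. 2012), and pointwise comparison of query transcripts (Patarin 2008).

### 1.2. Paper Structure and Notation

Section 2 introduces the model and the change of measure. Section 3 presents the solution scheme and its guarantee, and Section 4 gives the lower bound. All proofs are in the appendices.

**Notation.** We write $[K]=\{1,\dots,K\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\mathrm{TV}$ the total variation distance. The sub-Gaussian norm is $\|Z\|_{\psi_2}=\inf\{a>0:\mathbb E e^{Z^2/a^2}\le2\}$. The letter $C$ denotes an absolute constant whose value may change. Operation counts refer to exact real arithmetic with exponentials, logarithms, matrix square roots and Gaussian sampling.

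## 2. Multistage Stochastic Optimization with Mixture Models

### 2.1. The Model

For $t\in[T-1]$, let $\mathbb M_t=\sum_{k\in[K]}p_t^k\,\mathbb N(\mu_t^k,\Sigma_t^k)$ be a GM on $\mathbb R^d\times\mathbb R^d$ with positive weights. Denote its two marginals by $\mathbb M_t^-$ and $\mathbb M_t^+$. Suppressing the indices $t$ and $k$, we write

$$
\mu=\begin{bmatrix}\mu^-\\ \mu^+\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}S^2&S^2A^\top\\ AS^2&R^2\end{bmatrix},\qquad
\Gamma=R^2-AS^2A^\top,
$$

with $S$ and $R$ symmetric positive definite. Let $\varphi_t^k$ and $\psi_t^k$ be the densities of $\mathbb N(\mu^-,S^2)$ and $\mathbb N(\mu^+,R^2)$.

The process starts from $\xi_1\sim\mathbb M_1^-$ and moves according to the conditional distributions of $\mathbb M_t$. Given $\xi_t=z$, a label $k$ is drawn with probability

$$
\pi_t(k\mid z)=\frac{p_t^k\varphi_t^k(z)}{\sum_jp_t^j\varphi_t^j(z)},
$$

and then $\xi_{t+1}\sim\mathbb N(\mu^++A(z-\mu^-),\Gamma)$ with the parameters of component $k$. The labels are not observed.

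Mixtures that are fitted stage by stage need not have matching marginals. We measure the mismatch by

$$
\iota=\sum_{t=2}^{T-1}\mathrm{TV}(\mathbb M_{t-1}^+,\mathbb M_t^-).
$$

A Markov process whose consecutive pairs are GMs, as in Yoon et al. (2025), has $\iota=0$. We make two assumptions.

**(A)** We have $\alpha I\preceq\Sigma_t^k\preceq\beta I$ for all $t$ and $k$, with $\alpha>0$. We set $\kappa=\max\{2,\beta/\alpha\}$.

**(B)** The losses are measurable with values in $[0,1]$, and one of the following holds for some integer $m\ge1$.

- **(B1)** The set $\mathcal X$ has at most $2^m$ elements. In this case we put $L=1$.
- **(B2)** $\mathcal X=[0,1]^m$, and $\ell_t(x,x',\xi)$ is jointly convex in $(x,x')$. It is also $L$-Lipschitz in each of $x$ and $x'$ for the maximum norm, where $L\ge1$.

Assumption (A) is the covariance condition of Yoon et al. (2025). We do not need their bounds on the means, weights or densities. After rescaling $\xi$, we may and do assume $I\preceq\Sigma_t^k\preceq\kappa I$.

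An algorithm knows the mixtures and accesses the losses through *scenario queries*. A query is a pair $(t,\xi)$, and it returns the function $\ell_t(\cdot,\cdot,\xi)$. We count all queries, both in preprocessing and during one run of the policy. A scenario tree uses one query per node, and a mesh of $N$ trajectories uses at most $NT$ queries to produce its first decision. The *suboptimality* of an algorithm is its expected total loss minus the optimal value of (1). The expectation includes the algorithm's own randomness.

### 2.2. Likelihood-Ratio Weights over a Block of Stages

Define

$$
\rho=\sqrt{1-1/\kappa},\qquad n_0=1+\lceil\kappa\log(\kappa^2d)\rceil,\qquad s_0=\lceil2\kappa\log(48\kappa^{5/2})\rceil .
$$

Fix $t<T$ and consider a block of $n=\min\{n_0,T-t\}$ transitions. Given labels $k_0,k_1,\dots$, we write $A_s,S_s,R_s,\Gamma_s,\mu_s^\pm$ for the parameters of component $k_s$ of $\mathbb M_{t+s}$. Set

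$$
W_0=I,\qquad W_{s+1}=R_s^{-1}A_sS_sW_s,
$$

$$
E_0=S_0,\qquad E_s=R_{s-1}W_s\quad(1\le s<n_0),\qquad E_{n_0}=0,
$$

$$
F_s=\Gamma_s^{-1/2}(A_sE_s-E_{s+1}).
$$

We first sample a *skeleton*, which does not depend on the observed state. For $s=0,\dots,n-1$, draw $k_s$ from the distribution

$$
r_s(k)\propto\begin{cases}1,&s<s_0,\\ p_{t+s}^k\,\varphi_{t+s}^k(\zeta_s)\exp\big(-\tfrac12\|(S_{t+s}^k)^{-1}E_s\|_F^2\big),&s\ge s_0.\end{cases}
$$

Then draw $g_s\sim\mathbb N(0,I)$ and, starting from $\zeta_0=\mu_0^-$, put

$$
\zeta_{s+1}=\mu_s^++A_s(\zeta_s-\mu_s^-)+\Gamma_s^{1/2}g_s .
$$

Let $\omega_s=(k_0,g_0,\dots,k_{s-1},g_{s-1})$ be the history of the skeleton, and let $\mathbb Q$ be its law.

When a state $z$ is observed, we translate and reweight the skeleton. With $y=S_0^{-1}(z-\mu_0^-)$, define

$$
z_s=\zeta_s+E_sy,\qquad
\Lambda_s=\prod_{i<s}\frac{\pi_{t+i}(k_i\mid z_i)}{r_i(k_i)}\exp\Big(g_i^\top F_iy-\tfrac12\|F_iy\|^2\Big). \tag{3}
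$$

The path starts at $z_0=z$. A full block ends at $z_{n_0}=\zeta_{n_0}$, which does not depend on $z$.

**Proposition 1.** *Suppose that (A) holds.*

*(i) For every $z$, the sequence $(\Lambda_s)$ is a positive $\mathbb Q$-martingale with $\Lambda_0=1$. Under $\mathbb P_z=\Lambda_n\mathbb Q$, the law of $z_{s+1}$ given $\omega_s$ is the law of $\xi_{t+s+1}$ given $\xi_{t+s}=z_s$.*

*(ii) Let $\delta\in(0,1)$ and $B=(10KT/\delta)^{150\kappa^7}$. Then*

$$
\mathbb E\Big[\mathbb P_{\xi_t}\big(\max_{s\le n}\Lambda_s>B\big)\Big]\le\delta+2n\iota .
$$

Three facts explain part (ii). Within a component, the displacement $E_sy$ contracts in that component's own norm. The norm changes when the label changes, but the process moves only between components whose covariances are close in Frobenius norm, so the noise can absorb the discrepancy. Finally, after $s_0$ steps the labels depend only weakly on $y$, and their contributions to $\log\Lambda_s$ form a geometric series.

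## 3. A Solution Scheme Using Translated Scenario Trees

The dynamic programming equations for (1) are $Q_T=0$ and

$$
V_t(x,\xi)=\min_{x'\in\mathcal X}\{\ell_t(x,x',\xi)+Q_t(x',\xi)\},\qquad Q_t(x,\xi)=\mathbb E[V_{t+1}(x,\xi_{t+1})\mid\xi_t=\xi].
$$

### 3.1. Optimization within a Block

A block has logarithmic length, so a polynomial algorithm can afford only a constant factor per stage. Minimizing noisy values over a fine grid does not meet this requirement, because it amplifies the error by a factor that grows with the grid. We replace the minimum of a function $f$ on a finite set $G$ by

$$
\Phi_\tau(f)=\tau\log\frac{\sum_{x\in G}e^{-f(x)/\tau}}{\sum_{x\in G}e^{-2f(x)/\tau}} .
$$

This extrapolates the soft minima at two temperatures so that the size of the grid cancels.

Consider an abstract $n$-stage problem with histories $\omega_s$, a finite set $G\subseteq\mathcal X$, stage costs $\gamma_s(x,x',\omega_s)$ and a terminal function $U_n(x,\omega_n)$. Suppressing the histories, define for $s=n,\dots,1$

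$$
f_s(x,x')=\gamma_s(x,x')+U_s(x'),\qquad U_{s-1}(x)=\mathbb E\Big[\min_{x'\in G}f_s(x,x')\,\Big|\,\omega_{s-1}\Big]. \tag{4}
$$

Suppose that $0\le f_s\le H$. Put $e_j=2^{1-j}H$, $q=\lceil\log_2(2m+14)\rceil$ and $N_i=C_18^i$, where $C_1$ is a sufficiently large absolute integer. Starting from $\hat U_n^J=U_n$ and $\hat V_s^0=0$, define for $j,J\ge1$

$$
\begin{aligned}
\hat V_s^j(x)&=\Phi_{2e_{j+q}}\big(\gamma_s(x,\cdot)+\hat U_s^{j+q}(\cdot)\big),\\
\hat U_{s-1}^J(x)&=\sum_{j=1}^J\frac1{N_{J-j}}\sum_{i=1}^{N_{J-j}}\big(\hat V_s^j-\hat V_s^{j-1}\big)(x,\omega_s^{j,i}).
\end{aligned} \tag{5}
$$

The $\omega_s^{j,i}$ are independent continuations of $\omega_{s-1}$. Every recursive call uses fresh samples, which are shared by all $x$. The samples form a tree that can be drawn before the costs are known.

**Proposition 2.** *Let $\tau_0=2e_{J+nq}$. Suppose that, for all $s$, $x$, $\omega_s$ and $\tau\ge\tau_0$,*

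$$
\Phi_\tau(f_s(x,\cdot))\le\min_Gf_s(x,\cdot)+(1+m\log2)\tau . \tag{6}
$$

*Then $\|\hat U_0^J(x)-U_0(x)\|_{\psi_2}\le2e_J$ for every $x\in\mathcal X$, and the tree has at most $(2m)^{Cn}16^J$ nodes.*

Condition (6) holds under (B1) with $G=\mathcal X$, and under (B2) on every sufficiently fine grid.

### 3.2. The Algorithm

The algorithm uses a threshold $B$, a level $J$ and two finite sets $G,G_0\subseteq\mathcal X$, all specified in Appendix B. It constructs approximations $\hat Q_t$ of $Q_t$, starting from $\hat Q_T=0$. In case (B2), values $h$ given on $G_0$ are extended to $\mathcal X$ by

$$
\Pi h(x)=\max\{a^\top x+a_0:\ \|a\|_1\le L,\ \ a^\top x'+a_0\le h(x')\ \ \forall x'\in G_0\}.
$$

In case (B1), $\Pi$ is the identity.

**Algorithm 1** (Dynamic programming on translated trees).

*Preprocessing.* For $t=T-1,\dots,1$, independently sample the tree of (5) from the skeleton law of the block that starts at $t$. If $t+n<T$, evaluate $\hat Q_{t+n}(\cdot,\zeta_n)$ on $G$ at every leaf and store the result.

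*Evaluation of $\hat Q_t(\cdot,z)$.*

1. At every node of tree $t$, compute $z_s$ and $\Lambda_s$ from (3). Set $\bar\Lambda_s=\Lambda_s\mathbf 1\{\Lambda_1,\dots,\Lambda_s\le B\}$.
2. Compute $\hat U_0^J$ on $G_0$ from (5), with
$$
\gamma_s(x,x')=\bar\Lambda_s\,\ell_{t+s}(x,x',z_s),\qquad U_n(x)=\bar\Lambda_n\,\hat Q_{t+n}(x,z_n). \tag{7}
$$
The values $\hat Q_{t+n}(\cdot,z_n)$ are either zero or already stored.
3. Clip $\hat U_0^J$ to $[0,T]$, apply $\Pi$, and return the result.

*Policy.* At stage $t$, choose $x_t\in G_0$ to minimize $\ell_t(x_{t-1},\cdot,\xi_t)+\hat Q_t(\cdot,\xi_t)$.

### 3.3. Approximation Quality

**Theorem 1.** *Suppose that (A) and (B) hold, and let $\varepsilon\in(0,1]$. Algorithm 1 has suboptimality at most $\varepsilon+4T^3\iota$ and uses at most*

$$
\Big(\frac{2KLT}{\varepsilon}\Big)^{C\kappa^7}\,(2m)^{C\min\{T,\ \kappa\log(\kappa d)\}} \tag{8}
$$

*scenario queries. For fixed $\kappa$ and $m$, its numbers of arithmetic operations and of pointwise loss evaluations are polynomial in $T$, $d$, $K$, $L$ and $1/\varepsilon$.*

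The second factor in (8) is at most $(\kappa d)^{C\kappa\log(2m)}$. Even when $m$ grows polynomially with $d$, the number of scenarios is therefore quasi-polynomial for fixed $\kappa$.

**Remark 1.** Convex problems with constraints $x_t\in\mathcal X_t(x_{t-1},\xi_t)$ are covered as well. Suppose that the constraint maps have nonempty values and compact convex graphs. Suppose also, as in Yoon et al. (2025), that the cost-to-go functions are $L$-Lipschitz. Replace the loss by

$$
\min\{\ell_t(u,u',\xi)+L\|x-u\|_\infty+L\|x'-u'\|_\infty:\ u\in\mathcal X,\ u'\in\mathcal X_t(u,\xi)\}.
$$

This loss satisfies (B2) after division by $1+L$. By backward induction, the replacement leaves every $V_t$ and $Q_t$ unchanged. The proof of Theorem 1 bounds $\hat Q_t-Q_t$ uniformly in $x$, so the policy may minimize over the original feasible set.

### 3.4. Handling Estimated and General Distributions

The guarantee does not require accurate estimates of the mixture parameters. Closeness of the pair distributions is enough.

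**Corollary 1.** *Let the true process be any Markov process, with pair distributions $\mathbb D_t$. Run Algorithm 1 with mixtures $\mathbb M_t$ satisfying (A), and put $\eta=\sum_t\mathrm{TV}(\mathbb D_t,\mathbb M_t)$. Its suboptimality under the true process is at most $\varepsilon+12T^3\eta$.*

*If the $\mathbb D_t$ are themselves $K$-component mixtures satisfying (A), then $\tilde O(Kd^2T^4/\varepsilon^2)$ independent trajectories suffice to select, with high probability, a model for which the suboptimality is at most $2\varepsilon$.*

The second statement concerns data only. We make no claim about the time needed to fit the mixtures.

**Remark 2.** The losses need only be measurable in $\xi$. The results therefore also apply when the observed process is obtained from a GM process by known invertible maps at each stage, such as stagewise normalizing flows. One simply composes the losses with these maps.

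## 4. A Matching Lower Bound

We now show that the effective horizon in (8) is a property of the problem.

**Theorem 2.** *There is an absolute constant $d_0$ with the following property. Let $d'=\min\{d,\lfloor m^{1/4}\rfloor\}$, and suppose that*

$$
d'\ge d_0,\qquad 2\le\kappa\le(d')^{1/4},\qquad \log m\le(d')^{1/4},\qquad T\ge3 .
$$

*Consider the process (2) with $\varrho=(\kappa-1)/(\kappa+1)$, which has $K=1$, $\iota=0$ and condition number $\kappa$. Any randomized adaptive algorithm with suboptimality at most $1/3$ on all instances with $\mathcal X=\{0,1\}^m$ needs, in the worst case, at least*

$$
m^{n/5}\ \text{scenario queries},\qquad\text{where } n=\min\Big\{T-2,\ \Big\lfloor\frac{\kappa\log d'}{32}\Big\rfloor\Big\}.
$$

In the hard instances only the last loss is unknown, and the first decision alone causes the suboptimality. The construction uses the fact that a terminal scenario remains detectably correlated with each of the preceding $\Theta(\kappa\log d)$ innovations. A query is therefore informative only about innovations in a small cap. At each stage we hide one good action among decoys, each of which looks good on a short list of caps. To tell them apart, the queries must branch at every stage.

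**Corollary 2.** *Fix $\kappa\ge2$, $K\ge1$, $\varepsilon\in(0,1/3]$ and $c\ge1$. Let $3\le T\le d^c$ and $d\le m\le d^c$. For all sufficiently large $d$, the optimal worst-case number of scenario queries for suboptimality $\varepsilon$, over problems satisfying (A), (B1) and $\iota=0$, is*

$$
m^{\Theta(\min\{T,\ \kappa\log d\})},
$$

*with absolute constants in the exponent.*

## 5. Concluding Remarks

Under Gaussian mixture uncertainty, the exponential cost of a multistage program is confined to about $\kappa\log d$ stages. For a fixed number of decisions, this gives an algorithm that is polynomial in the horizon, the dimension, the number of regimes and the inverse accuracy. For many binary decisions, it gives a quasi-polynomial number of scenarios, and this number is necessary.

These are complexity results. The exponent $\kappa^7$ has not been optimized, and the stated parameters are not intended for direct implementation. Two questions remain open. Our lower bound uses binary decisions, so convex problems with large $m$ may need fewer scenarios. We also do not know the best exponent of $d$ when $m$ is fixed.

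## Appendix A. Proofs of Section 2

The proof of Proposition 1 rests on two lemmas. The first is standard.

**Lemma 1.** *Let $g\sim\mathbb N(0,I)$. For a vector $h$, a symmetric matrix $M$, a matrix $F$ and $u>0$, each of the following inequalities fails with probability at most $e^{-u}$:*

$$
h^\top g+\tfrac12(g^\top Mg-\operatorname{tr}M)\le\sqrt{2u(\|h\|^2+\|M\|_F^2)}+\|M\|u,
$$

$$
\|h+Fg\|\le\sqrt{\|h\|^2+\|F\|_F^2}+\|F\|\sqrt{2u}.
$$

*Proof.* Let $Z$ be the left side of the first inequality, and let $\nu_i$ be the eigenvalues of $M$. Whenever $aM\prec I$,

$$
\log\mathbb Ee^{aZ}=\tfrac{a^2}2h^\top(I-aM)^{-1}h-\tfrac12\sum_i\big(\log(1-a\nu_i)+a\nu_i\big). \tag{9}
$$

For $0\le a<1/\|M\|$, this is at most $a^2(\|h\|^2+\|M\|_F^2)/(2(1-a\|M\|))$. The first claim is then the sub-gamma tail bound (Boucheron et al. 2013, Section 2.4). The second is Gaussian concentration for an $\|F\|$-Lipschitz function (ibid., Theorem 5.6). ∎

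The second lemma says that, at a typical point of one component, a log-likelihood ratio can be steep only if it is very negative.

**Lemma 2.** *Let $\varphi$ and $\varphi'$ be Gaussian densities with covariances between $I$ and $\kappa I$, and let $\lambda=\log(\varphi'/\varphi)$. Then $\|\nabla^2\lambda\|\le1$. If $z\sim\varphi$, then with probability at least $1-2e^{-u}$,*

$$
\|\nabla\lambda(z)\|^2+\|\nabla^2\lambda\|_F^2\le24\kappa\,\big(6\kappa u-\lambda(z)\big). \tag{10}
$$

*Proof.* Let the covariances be $S^2$ and $S'^2$. The Hessian $S^{-2}-S'^{-2}$ has norm at most one. Write $z=\mathbb Ez+Sg$ and

$$
\lambda(z)=\lambda_0+h^\top g+\tfrac12(g^\top Mg-\operatorname{tr}M),\qquad M=I-SS'^{-2}S .
$$

Then $0\prec I-M\preceq\kappa I$ and $\|M\|\le\kappa$. Put $\Delta^2=\|h\|^2+\|M\|_F^2$.

For $1-\kappa\le\nu<1$ we have $-\log(1-\nu)-\nu\ge\nu^2/(2\kappa)$. Since $\mathbb Ee^{\lambda(z)}=1$, identity (9) with $a=1$ gives $-\lambda_0\ge\Delta^2/(4\kappa)$. By Lemma 1, with probability at least $1-2e^{-u}$ we have both $\|h+Mg\|\le\Delta+\kappa\sqrt{2u}$ and

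$$
\lambda(z)\le-\frac{\Delta^2}{4\kappa}+\Delta\sqrt{2u}+\kappa u\le-\frac{\Delta^2}{8\kappa}+5\kappa u .
$$

Finally, $\nabla\lambda(z)=S^{-1}(h+Mg)$ and $\nabla^2\lambda=S^{-1}MS^{-1}$, with $\|S^{-1}\|\le1$. The left side of (10) is therefore at most

$$
3\Delta^2+4\kappa^2u\le24\kappa(5\kappa u-\lambda(z))+4\kappa^2u,
$$

which implies (10). ∎

*Proof of Proposition 1.* The definitions give

$$
z_{s+1}=\mu_s^++A_s(z_s-\mu_s^-)+\Gamma_s^{1/2}(g_s-F_sy).
$$

The factor with index $s$ in (3) changes the conditional law of $k_s$ to $\pi_{t+s}(\cdot\mid z_s)$, and then that of $g_s$ to $\mathbb N(F_sy,I)$. This proves (i).

For (ii), put $u=\log(10KT/\delta)$ and $w=300\kappa^7u$, so that $B=e^{w/2}$. Markov kernels do not increase total variation, so the law of $\xi_t$ is within $\iota$ of $\mathbb M_t^-$. At a cost of $\iota$, we may thus draw $z\sim\mathbb M_t^-$. Let $\mathbb P$ be the joint law of this $z$ and a path drawn from $\mathbb P_z$. Under $\mathbb P$, the vector $y$ is standard Gaussian and independent of $k_0$. Moreover, for $s<n$ the law of $z_s$ is within $\iota$ of $\mathbb M_{t+s}^-$.

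*Step 1: Matrix bounds.* Each $\Gamma$ is a Schur complement of a matrix $\Sigma\succeq I$, so $\Gamma\succeq I$. Hence

$$
(R^{-1}AS)(R^{-1}AS)^\top=I-R^{-1}\Gamma R^{-1}\preceq\rho^2I .
$$

It follows that $\|A_s\|\le\sqrt\kappa$, $\|W_s\|\le\rho^s$ and $\|E_s\|\le\theta_s:=\sqrt\kappa\,\rho^s$. Furthermore, $F_0=0$ and

$$
F_s=\begin{cases}\Gamma_s^{-1/2}A_s(R_{s-1}-S_s)W_s,&1\le s<n_0-1,\\ \Gamma_s^{-1/2}A_sR_{s-1}W_s,&s=n_0-1.\end{cases}
$$

Thus $\|F_s\|\le\kappa\rho^s$ for all $s$. Using $\rho\le e^{-1/(2\kappa)}$ and $1-\rho\ge1/(2\kappa)$, the choices of $n_0$ and $s_0$ give

$$
\|F_{n_0-1}\|_F\le1,\qquad\sum_{s\ge s_0}\theta_s\le\frac1{24\kappa},\qquad s_0\le\kappa^7. \tag{11}
$$

*Step 2: Typical events.* For $1\le s<n$, consider the following events.

- (a) We have $p_{t+s}^{k_s}\ge e^{-u}$. Also, (10) holds at $z_s$ for $\varphi=\varphi_{t+s}^{k_s}$ and every $\varphi'\in\{\varphi_{t+s}^j,\psi_{t+s-1}^j:j\in[K]\}$.
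- (b) Inequality (10) holds at $z_s$ for $\varphi=\psi_{t+s-1}^{k_{s-1}}$ and every $\varphi'=\varphi_{t+s}^j$.
- (c) We have $\|F_sy\|\le\|F_s\|_F+\|F_s\|\sqrt{2(s+1)u}$.

The law of $(k_s,z_s)$ is within $\iota$ of the law with density $p_{t+s}^k\varphi_{t+s}^k(z)$. Likewise, the law of $(k_{s-1},z_s)$ is within $\iota$ of the law with density $p_{t+s-1}^k\psi_{t+s-1}^k(z)$. By Lemma 2, the probability that (a) or (b) fails at a given $s$ is at most $7Ke^{-u}+2\iota$.

Given $k_0$, the matrix $F_s$ takes at most $K^s\le e^{su}$ values. By Lemma 1 and a union bound, (c) fails with probability at most $e^{-u}$.

Under $\mathbb P$, the vectors $g_i-F_iy$ are conditionally standard Gaussian. The maximal inequality for nonnegative martingales shows that the next event also fails with probability at most $e^{-u}$.

- (d) For all $s\le n$, we have $\sum_{i<s}\big((g_i-F_iy)^\top F_iy-\tfrac12\|F_iy\|^2\big)\le u$.

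*Step 3: The Gaussian factors.* Add the two instances of (10), from (a) and (b), that compare $\varphi_{t+s}^{k_s}$ with $\psi_{t+s-1}^{k_{s-1}}$. The log-likelihood ratios cancel, and we obtain

$$
\|S_s^{-2}-R_{s-1}^{-2}\|_F^2\le144\kappa^2u .
$$

For $a,a'\in[1,\sqrt\kappa]$ we have $|a-a'|\le\frac12\kappa^{3/2}|a^{-2}-a'^{-2}|$. Apply this entrywise, using an eigenbasis of $R_{s-1}$ for the rows and one of $S_s$ for the columns. It gives $\|R_{s-1}-S_s\|_F^2\le36\kappa^5u$. Hence $\|F_s\|_F^2\le36\kappa^6\rho^{2s}u$ for $s<n_0-1$.

Now use (c), (11) and the identities $\sum_{s\ge0}\rho^{2s}=\kappa$ and $\sum_{s\ge0}(s+1)\rho^{2s}=\kappa^2$. They yield

$$
\sum_{s<n}\|F_sy\|^2\le72\kappa^7u+2+4\kappa^4u\le73\kappa^7u .
$$

Together with (d), this shows that for all $s\le n$,

$$
\sum_{i<s}\big(g_i^\top F_iy-\tfrac12\|F_iy\|^2\big)\le74\kappa^7u . \tag{12}
$$

*Step 4: The label factors.* Fix $s_0\le s<n$ and drop the stage index $t+s$. Let $\lambda_{jk}=\log(\varphi^j/\varphi^k)$ and

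$$
D_{jk}=\mathbb E_{y'\sim\mathbb N(0,I)}\,\lambda_{jk}(\zeta_s+E_sy')-\lambda_{jk}(\zeta_s+E_sy).
$$

By definition, $r_s(k)$ is proportional to $p^k\exp(\mathbb E_{y'}\log\varphi^k(\zeta_s+E_sy'))$. Consequently,

$$
\frac{\pi(k\mid z_s)}{r_s(k)}=\sum_j\pi(j\mid z_s)\,e^{D_{jk}}. \tag{13}
$$

Let $\mathbb Q'$ be the law under which $(k_0,y)$ is distributed as under $\mathbb P$, while the rest of the skeleton is drawn as under $\mathbb Q$. Under $\mathbb Q'$, the vector $y$ is standard Gaussian given $\omega_s$. Since $\theta_s\le1$ and $\|\nabla^2\lambda_{jk}\|\le1$, Lemma 1 shows that the following event has $\mathbb Q'$-probability at least $1-2K^2e^{-w}$.

- (e) For all $j$ and $k$,
$$
\begin{aligned}
D_{jk}&\le\theta_s\sqrt{2w}\,\big(\|\nabla\lambda_{jk}(\zeta_s)\|+\|\nabla^2\lambda_{jk}\|_F\big)+\theta_sw,\\
\|\nabla\lambda_{jk}(z_s)-\nabla\lambda_{jk}(\zeta_s)\|&\le\|\nabla^2\lambda_{jk}\|_F+\sqrt{2w}.
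\end{aligned}
$$

Put $\Lambda'_s=\Lambda_s/\pi_t(k_0\mid z)\ge\Lambda_s$. On events determined by $(y,\omega_s)$, the density $d\mathbb P/d\mathbb Q'$ equals $\Lambda'_s/K$. Therefore

$$
\mathbb P\big(\Lambda'_s\le B\text{ and (e) fails at }s\big)\le2K^2e^{-w/2}\le e^{-u}. \tag{14}
$$

Suppose that (a) and (e) hold at $s$, and take $k=k_s$. Then

$$
\begin{aligned}
D_{jk}&\le\theta_s\sqrt{2w}\,\big(\|\nabla\lambda_{jk}(z_s)\|+2\|\nabla^2\lambda_{jk}\|_F\big)+3\theta_sw\\
&\le\theta_s\big(\|\nabla\lambda_{jk}(z_s)\|^2+\|\nabla^2\lambda_{jk}\|_F^2+6w\big)\\
&\le\theta_s(144\kappa^2u+6w)-24\kappa\theta_s\,\lambda_{jk}(z_s).
\end{aligned}
$$

We also have $\sum_j\pi(j\mid z_s)e^{-\lambda_{jk}(z_s)}=\pi(k\mid z_s)/p^k\le e^u$. Because $24\kappa\theta_s\le1$, Jensen's inequality in (13) gives

$$
\log\frac{\pi(k_s\mid z_s)}{r_s(k_s)}\le\theta_s(144\kappa^2u+24\kappa u+6w)\le7\theta_sw . \tag{15}
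$$

*Step 5: Induction.* Exclude the failures of (a)–(d) and the events in (14). Including the initial change of distribution, the excluded probability is at most

$$
10Kne^{-u}+2n\iota\le\delta+2n\iota .
$$

On the remaining event we show that $\Lambda'_s\le B$ for all $1\le s\le n$. First, $\Lambda'_1=K\le B$. If $\Lambda'_1,\dots,\Lambda'_s\le B$ with $s<n$, then (e), and hence (15), holds at every step $i$ with $s_0\le i\le s$. Each label factor with $i<s_0$ is at most $K\le e^u$. By (11) and (12),

$$
\log\Lambda'_{s+1}\le74\kappa^7u+s_0u+\frac{7w}{24\kappa}\le\frac w4+\frac w4=\log B .
$$

This completes the proof. ∎

## Appendix B. Proofs of Section 3

**Lemma 3.** *Let $\tau>0$.*

*(i) For any function $f$ on a finite set $G$, we have $0\le\Phi_\tau(f)-\min f\le\tau\log|G|$.*

*(ii) If $f$ is continuous and convex on $[0,1]^m$, and the sums in $\Phi_\tau$ are replaced by integrals, then $\Phi_\tau(f)-\min f\le m\tau\log2$.*

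*(iii) If $f$ is deterministic and $\|\hat f(x)-f(x)\|_{\psi_2}\le\tau$ for each $x\in G$, then $\|\Phi_\tau(\hat f)-\Phi_\tau(f)\|_{\psi_2}\le5\tau$. The errors at different points may be arbitrarily dependent.*

*Proof.* Adding a constant to $f$ adds the same constant to $\Phi_\tau(f)$, so we may assume $\min f=0$. In (i), the ratio of the two sums then lies in $[1,|G|]$.

In (ii), let $x^\star$ be a minimizer. Convexity gives $2f((x+x^\star)/2)\le f(x)$. A change of variables yields $\int e^{-2f/\tau}\ge2^{-m}\int e^{-f/\tau}$.

For (iii), put $Z=(f-\hat f)/\tau$. For $a\in\{1,2\}$, let $\nu_a$ be the deterministic probability vector proportional to $e^{-af/\tau}$, and put $Y_a=\log\sum_x\nu_a(x)e^{aZ(x)}$. Then

$$
\Phi_\tau(\hat f)-\Phi_\tau(f)=\tau(Y_1-Y_2).
$$

The variable $\Xi_a=\sum_x\nu_a(x)e^{Z(x)^2}\ge1$ has mean at most 2, so $\|\sqrt{\log\Xi_a}\|_{\psi_2}\le1$. For any $p\ge1$, Jensen's inequality and the bound $pa|Z|\le Z^2+p^2a^2/4$ give

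$$
|Y_a|\le\frac1p\log\sum_x\nu_a(x)e^{pa|Z(x)|}\le\frac{\log\Xi_a}p+\frac{pa^2}4 .
$$

Choosing $p=1+2\sqrt{\log\Xi_a}/a$ yields $|Y_a|\le a\sqrt{\log\Xi_a}+a^2/4$. A constant $c$ has sub-Gaussian norm $|c|/\sqrt{\log2}$. Hence $\|Y_1\|_{\psi_2}+\|Y_2\|_{\psi_2}\le3+5/(4\sqrt{\log2})<5$. ∎

*Proof of Proposition 2.* All temperatures that occur in $\hat U_0^J$ are at least $\tau_0$. We prove by backward induction on $s$ that every call at depth $s$ satisfies, conditionally on $\omega_s$ and for each $x$,

$$
\|\hat U_s^{J'}(x)-U_s(x)\|_{\psi_2}\le2e_{J'},\qquad\|\hat V_s^j(x)-\min_Gf_s(x,\cdot)\|_{\psi_2}\le e_j . \tag{16}
$$

The first bound is trivial for $s=n$. Assume it at depth $s$. The second bound holds for $j=0$ because $0\le f_s\le H$. For $j\ge1$, apply Lemma 3(i), Lemma 3(iii) and (6) with $\tau=2e_{j+q}$. The error is at most

$$
5\tau+\frac{(1+m\log2)\tau}{\sqrt{\log2}}\le(m+7)\tau\le e_j .
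$$

Now consider $\hat U_{s-1}^{J'}(x)$. Its expectation telescopes to that of $\hat V_s^{J'}(x)$, so its bias has norm at most $e_{J'}$. A summand at level $j$ has norm at most $e_j+e_{j-1}=3e_j$, and at most $6e_j$ after centering.

Independent centered variables satisfy $\|\sum Z_i\|_{\psi_2}^2\le C_0\sum\|Z_i\|_{\psi_2}^2$ with an absolute constant $C_0$ (Vershynin 2018, Proposition 2.6.1). The centered estimator therefore has squared norm at most

$$
36C_0\sum_{j\le J'}\frac{e_j^2}{C_18^{J'-j}}\le\frac{72C_0}{C_1}\,e_{J'}^2 .
$$

Taking $C_1\ge72C_0$ proves the first bound in (16) at depth $s-1$.

To count nodes, put $a=6C_116^q\le(2m)^C$. We claim that a call $\hat U_s^{J'}$ samples at most $a^{n-s}16^{J'}$ nodes. This is clear for $s=n$. If it holds at depth $s$, then a call at depth $s-1$ samples at most

$$
\sum_{j\le J'}C_18^{J'-j}\cdot3a^{n-s}16^{j+q}\le a^{n-s+1}16^{J'}
$$

nodes. ∎

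*Proof of Theorem 1.* Put $\varepsilon'=\varepsilon/(9T^2)$ and $\delta=\varepsilon'/T$. Take $B$ from Proposition 1, and set $H=2TB$.

In case (B1), let $G=G_0=\mathcal X$. In case (B2), let $G_0$ consist of the centers of a partition of $\mathcal X$ into cubes of side $h_0=1/\lceil L/\varepsilon'\rceil$. In both cases, let $J$ be the least positive integer with

$$
2e_J\sqrt{\log(2|G_0|)}\le\varepsilon' .
$$

In case (B2), let $G$ be the grid of centers with side $h=1/\lceil4TBL/\tau_0\rceil$, where $\tau_0=2e_{J+nq}\le\varepsilon'$.

*Step 1: The operator $\Pi$.* In case (B2), the functions $Q_t(\cdot,\xi)$ are convex and $L$-Lipschitz, with values in $[0,T]$. For any such function $Q$, supporting hyperplanes and the Lipschitz property give $Q\le\Pi(Q|_{G_0})\le Q+Lh_0$. The operator $\Pi$ is monotone and commutes with adding constants. Therefore, in both cases,

$$
\sup_{\mathcal X}|\hat Q_t(\cdot,z)-Q_t(\cdot,z)|\le\max_{G_0}|\hat U_0^J-Q_t(\cdot,z)|+\varepsilon' . \tag{17}
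$$

For every realization of the trees, $\hat Q_t(\cdot,z)$ takes values in $[0,T+1]$. In case (B2) it is also convex and $L$-Lipschitz.

*Step 2: Sampling error.* Fix $t$ and $z$, and condition on the trees of all later stages. Then $\hat Q_{t+n}$ is a deterministic function, and (7) defines an instance of (4) under $\mathbb Q$ with $0\le f_s\le B(n+T+1)\le H$. Let $U_s^{\mathcal X}$ and $f_s^{\mathcal X}$ be given by the same recursion, with the minimum taken over $\mathcal X$ instead of $G$.

In case (B1), the two recursions coincide, and (6) follows from Lemma 3(i).

In case (B2), the weights $\bar\Lambda_s$ lie in $[0,B]$. By backward induction, $U_s^{\mathcal X}$ is convex and $BL$-Lipschitz. Hence $f_s^{\mathcal X}(x,\cdot)$ is convex and $2BL$-Lipschitz, and

$$
0\le U_s-U_s^{\mathcal X}\le(n-s)BLh .
$$

Extend $f_s(x,\cdot)$ from $G$ to a function that is constant on each grid cube. This extension is within $TBLh\le\tau_0/4$ of $f_s^{\mathcal X}(x,\cdot)$. In the supremum norm, $\Phi_\tau$ is 3-Lipschitz and the minimum is 1-Lipschitz. Thus Lemma 3(ii) implies (6).

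Proposition 2 now applies. If $N$ variables have sub-Gaussian norms at most $a$, their largest absolute value has mean at most $a\sqrt{\log(2N)}$. By the choice of $J$,

$$
\mathbb E\max_{G_0}|\hat U_0^J-U_0^{\mathcal X}|\le2\varepsilon' . \tag{18}
$$

*Step 3: Truncation error.* Define

$$
\Delta_s=\sup_x|U_s^{\mathcal X}(x)-\bar\Lambda_sQ_{t+s}(x,z_s)|,\qquad\Lambda_s^\circ=\Lambda_s\mathbf 1\{\Lambda_1,\dots,\Lambda_{s-1}\le B\}.
$$

Proposition 1(i) and the definition of $V_{t+s}$ give

$$
\begin{aligned}
\bar\Lambda_{s-1}Q_{t+s-1}(x,z_{s-1})&=\mathbb E_{\mathbb Q}[\Lambda_s^\circ V_{t+s}(x,z_s)\mid\omega_{s-1}],\\
\bar\Lambda_sV_{t+s}(x,z_s)&=\min_{x'\in\mathcal X}\{\gamma_s(x,x')+\bar\Lambda_sQ_{t+s}(x',z_s)\}.
\end{aligned}
$$

Since $0\le V_{t+s}\le T$, it follows that

$$
\Delta_{s-1}\le\mathbb E_{\mathbb Q}[\Delta_s+T(\Lambda_s^\circ-\bar\Lambda_s)\mid\omega_{s-1}] .
$$

The quantity $\mathbb E_{\mathbb Q}[\Lambda_s^\circ-\bar\Lambda_s]$ is the $\mathbb P_z$-probability that the weight first exceeds $B$ at step $s$. Summing over $s$ and using $\bar\Lambda_n\le\Lambda_n$, we obtain

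$$
\Delta_0\le\mathbb E\Big[\sup_x|\hat Q_{t+n}-Q_{t+n}|(x,\xi_{t+n})\,\Big|\,\xi_t=z\Big]+T\,\mathbb P_z\big(\max_s\Lambda_s>B\big). \tag{19}
$$

The error from the next block thus enters with coefficient one.

*Step 4: Suboptimality.* Let $\mathcal E_t=\mathbb E\sup_x|\hat Q_t-Q_t|(x,\xi_t)$, where the trees are independent of the process. By (17)–(19) and Proposition 1(ii),

$$
\mathcal E_t\le\mathcal E_{t+n}+4\varepsilon'+2nT\iota .
$$

Since $\mathcal E_T=0$, we get $\mathcal E_t\le4T\varepsilon'+2T^2\iota$. By telescoping, the suboptimality equals

$$
\sum_t\mathbb E\big[\ell_t(x_{t-1},x_t,\xi_t)+Q_t(x_t,\xi_t)-V_t(x_{t-1},\xi_t)\big].
$$

Restricting the decision to $G_0$ loses at most $\varepsilon'$, so term $t$ is at most $2\mathcal E_t+\varepsilon'$. The sum is at most $\varepsilon+4T^3\iota$.

*Step 5: Complexity.* We have $\log(2|G_0|)\le2mL/\varepsilon'$ and $2^J\le8H\sqrt{\log(2|G_0|)}/\varepsilon'$. Also, $n\le\min\{T,4\kappa\log(\kappa d)\}$. By Proposition 2, every tree has at most $N$ nodes, with $N$ of the form (8).

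One evaluation of $\hat Q_t$ makes at most $N$ queries and reads its leaf values from storage. Preprocessing needs at most $TN$ evaluations. The policy needs at most $T$ evaluations and $T$ further queries. The total is at most $3TN^2$, which is again of the form (8).

For fixed $\kappa$ and $m$, the numbers $N$, $1/\tau_0$, $|G|$ and $|G_0|$ are polynomial in $T$, $d$, $K$, $L$ and $1/\varepsilon$. The work at each node is polynomial in $d$, $K$, $|G|$ and $|G_0|$. Each value of $\Pi$ is given by a linear program in $m+1$ variables, which can be solved by enumerating vertices. This proves the last claim. ∎

*Proof of Corollary 1.* The true pair distributions have matching marginals, so $\iota\le2\eta$. Under the true law of $\xi_t$, the expected total variation distance between the true and the model transition at stage $t$ is at most

$$
\mathrm{TV}(\mathbb D_t,\mathbb M_t)+\mathrm{TV}(\mathbb D_t^-,\mathbb M_t^-)\le2\,\mathrm{TV}(\mathbb D_t,\mathbb M_t).
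$$

Couple the first pair optimally, and then couple each later transition. The two path distributions are then within $2\eta$ in total variation, so the expected loss of any policy differs by at most $2T\eta$ between the two processes. By Theorem 1, the true suboptimality is at most $\varepsilon+4T^3\iota+4T\eta\le\varepsilon+12T^3\eta$.

Ashtiani et al. (2018) show that a $K$-component GM on $\mathbb R^{2d}$ can be estimated to total variation error $\eta_0$, with high probability, from $\tilde O(Kd^2/\eta_0^2)$ samples. Apply this result to each pair with $\eta_0=\varepsilon/(8T^2)$. Select any $K$-component model that satisfies (A), has $\iota=0$, and lies within $\eta_0$ of every estimate. With high probability the true model qualifies, so such a model exists and has $\eta\le2T\eta_0$. Its suboptimality is at most $\varepsilon+4T\eta\le2\varepsilon$. ∎

## Appendix C. Proofs of Section 4

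The losses below depend only on the first $d'$ coordinates of the process, so we may assume $d=d'$. All estimates are for $d\ge d_0$ with $d_0$ large. Let $n$ be as in Theorem 2, and put $b=\lfloor m/d^3\rfloor$. Then $1\le n\le\sqrt d$ and $b\ge m^{1/5}$.

**Caps and decoys.** For $y\in\{\pm1\}^d$, define

$$
\mathcal C(y)=\{v\in\{\pm1\}^d:\ v^\top y\ge d^{2/3}\}.
$$

By Hoeffding's inequality, each cap has uniform measure at most $\exp(-d^{1/3}/2)$. A *decoy* is a list of $bd$ sign vectors, which we identify with the union of their caps. There are $2^{bd^2}$ decoys.

**A random game.** The game is played on trees of depth $n$, in which every node is either *good* or *bad*. Put $\chi=2^{-dn}/100$. Each node of depth less than $n$ generates its actions independently, as follows.

- For every decoy $D$, it has $N_D$ actions of type $D$. The $N_D$ are independent, with $\Pr(N_D=i)=(1-e^{-\chi})e^{-\chi i}$ for $i\ge0$.
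- A good node has one additional *planted* action, whose type is all of $\{\pm1\}^d$.
- The actions are listed in uniformly random order.

The node has one child for each action $a$ and each $v\in\{\pm1\}^d$. This child is good if and only if $v$ belongs to the type of $a$. There are two roots. One of them, chosen uniformly at random, is good, and the other is bad.

**Views.** Fix $Y\subseteq\{\pm1\}^d$. For a node reached through the sign vectors $v_1,\dots,v_s$, put

$$
Y(v_1,\dots,v_s)=\{y\in Y:\ v_i\in\mathcal C(y)\text{ for all }i\le s\}.
$$

The *view* of a leaf is its status if this set is nonempty, and is blank otherwise. The view of any other node is the ordered list, over its actions, of the views of their children. Views take countably many values.

**Lemma 4.** *If $|Y|<b^n$, then the laws of the view of a good root and of a bad root satisfy $\mathbb P_{\rm good}\le e^{1/100}\,\mathbb P_{\rm bad}$ pointwise.*

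*Proof.* Put $\delta_n=0$ and $\delta_s=2^d\delta_{s+1}+\chi$. Then $\delta_0\le2^{dn}\chi=1/100$. We show by backward induction that $\mathbb P_{\rm good}\le e^{\delta_s}\mathbb P_{\rm bad}$ at every node of depth $s$ whose set $Y'=Y(v_1,\dots,v_s)$ has fewer than $b^{n-s}$ elements. At a leaf, this set is empty and both views are blank.

Let $s<n$. Call $v$ *heavy* if $|Y(v_1,\dots,v_s,v)|\ge b^{n-s-1}$. We claim that some decoy $D^\star$ contains every heavy $v$. This is trivial if there are none. Otherwise, draw $bd$ elements of $Y'$ independently and uniformly. A heavy $v$ lies in the caps of more than a fraction $1/b$ of $Y'$, so it is missed with probability at most $(1-1/b)^{bd}\le e^{-d}$. Since $2^de^{-d}<1$, the claim follows.

Now compare the planted action with an action of type $D^\star$. Their children have different statuses only at vectors $v\notin D^\star$, and these are not heavy. The subtrees of the children are independent. By the induction hypothesis, $\mathbb P_{\rm good}$ is at most $\exp(2^d\delta_{s+1})$ times the law obtained by giving the planted action the type $D^\star$.

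The latter is the law of the view of a bad node in which $N_{D^\star}$ is replaced by $N_{D^\star}+1$. Since $\Pr(N_{D^\star}+1=i)\le e^\chi\Pr(N_{D^\star}=i)$ for all $i$, this law is at most $e^\chi\mathbb P_{\rm bad}$. ∎

*Proof of Theorem 2.* We embed the game in (1), bound the optimal value, and then bound the performance of any algorithm with fewer than $b^n$ queries.

*Step 1: The instance.* Let $\bar\xi_t$ be $\xi_t$ with each coordinate clipped to $[-d,d]$ and rounded to a multiple of $d^{-4}$. It can be stored in $d^2$ bits. Define

$$
v_s=\operatorname{sign}(\xi_{s+1}-\varrho\bar\xi_s).
$$

For $t\le n+1$, the decision $x_t$ records a root, the action ranks $a_1,\dots,a_{\min\{t,n\}}$, the vectors $v_1,\dots,v_{t-1}$, and $\bar\xi_t$. Each rank has $r=bd^2+dn+d$ bits. The total number of bits is at most $1+n(r+d)+d^2\le bd^3\le m$.

At a stage $t\le n+1$, the loss is zero if $x_t$ correctly updates the record $x_{t-1}$, and is one otherwise. The root at stage 1 and each new rank are chosen freely. The correctness of an update is determined by $(x_{t-1},x_t,\xi_t)$, and these losses do not depend on the game.

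At stage $n+2$, the loss is zero if the recorded path $(a_1,v_1,\dots,a_n,v_n)$ exists, ends at a good leaf, and satisfies

$$
v_s\in\mathcal C(\operatorname{sign}\xi_{n+2})\qquad\text{for all }s\le n. \tag{20}
$$

Otherwise this loss is one. All later losses are zero.

*Step 2: The recorded signs.* Put $\sigma=\sqrt{1-\varrho^2}$. Then $\sigma\ge\kappa^{-1/2}\ge d^{-1/8}$. Since $\log(1/\varrho)\le4/\kappa$, we also have $\varrho^n\ge d^{-1/8}$.

Let $v_s^\star=\operatorname{sign}(w_{s+1})$. This vector is uniform and independent of $\xi_1,\dots,\xi_s$. A coordinate of $v_s$ can differ from that of $v_s^\star$ only if $|\sigma w_{s+1,i}|\le d^{-4}$ or $|\xi_{s,i}|>d$. Hence $v_s=v_s^\star$ for all $s\le n$ with probability at least $0.99$.

The inner product of $v_s^\star$ and $\operatorname{sign}\xi_{n+2}$ is a sum of $d$ independent signs. Each has mean

$$
\frac2\pi\arcsin(\sigma\varrho^{n+1-s})\ge\frac2\pi d^{-1/4}\ge2d^{-1/3}.
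$$

By Hoeffding's inequality, the vectors $v_s^\star$ satisfy (20) with probability at least $1-n\exp(-d^{1/3}/2)\ge0.99$.

*Step 3: The optimal value.* The expected number of actions at a node is at most $1+2^{bd^2}/\chi$. By Markov's inequality, a node has more than $2^r$ actions with probability at most $101\cdot2^{-d}$.

Consider the policy that selects the good root and always plays the planted action. Its total loss is at most one. The loss is zero unless one of the two events of Step 2 fails or a planted rank cannot be stored. Averaged over the game, the optimal value is therefore at most $0.03$.

*Step 4: Selecting the root.* Consider an algorithm that makes fewer than $b^n$ queries before its first decision. Fix $\xi_1$ and the algorithm's internal randomness.

Take any possible transcript of these queries and their answers, and let $Y$ be the set of sign vectors of the queried points. The probability of the transcript is the probability that the game gives these answers to these queries. By (20), this event is determined by the views of the two roots relative to $Y$.

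Let $\mathbb P_i$ be the law of the game when root $i\in\{1,2\}$ is good, and let $\mathbb P_0$ be its law when both roots are bad. The two trees are independent given the statuses of their roots. By Lemma 4, every transcript satisfies $\mathbb P_i\le e^{1/100}\mathbb P_0$. The good root is therefore selected with probability at most

$$
\tfrac12e^{1/100}\big(\mathbb P_0(\text{root 1 is selected})+\mathbb P_0(\text{root 2 is selected})\big)<0.51 .
$$

*Step 5: The loss from the bad root.* Suppose that the bad root is selected. We allow any nonanticipative continuation, even one that knows the game. For the total loss to be zero, the record must be correct and the path must at some step $s$ move from a bad node to a good child. Then $v_s$ belongs to a decoy that was fixed before $w_{s+1}$ was drawn. By Step 2, this has probability at most

$$
0.01+n\,bd\,\exp(-d^{1/3}/2)\le0.02,
$$

where we used $bd\le m\le\exp(d^{1/4})$.

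Averaged over the game, the expected loss of the algorithm is thus at least $0.49-0.02=0.47$, while the optimal value is at most $0.03$. Some instance therefore has suboptimality greater than $1/3$. Since $b^n\ge m^{n/5}$, the theorem follows. ∎

*Proof of Corollary 2.* In the stated range, the logarithm of the first factor in (8) is $O(\log T)=O(\min\{T,\log d\})$, with constants that depend only on the fixed parameters. As $d\to\infty$, this is negligible compared with $\min\{T,\kappa\log d\}\log m$. Moreover, $\log(\kappa d)\le2\log d$ for large $d$. Theorem 1 thus gives the upper bound.

For the lower bound, note that $d'\ge\lfloor d^{1/4}\rfloor$ and $T-2\ge T/3$. The hypotheses of Theorem 2 hold for large $d$, and its exponent $n$ is at least an absolute constant times $\min\{T,\kappa\log d\}$. ∎
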